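# When Is Borrowing Strength Safe? A Sharp Price-Ladder Threshold for Choice-Based Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retail chain can improve each store's demand estimate with data from its other stores, but the prices and assortments it finally chooses are discrete. We ask when a chain can share data without ever earning less, in expectation, than it would by deciding store by store. In a multinomial logit (MNL) model with $K$ stores, $n$ observations per store, heterogeneity radius $\Delta$, and markups restricted to a ladder with step $h$, the answer changes abruptly at

$$h^\star=\frac{2\pi\sigma}{\sqrt{n\log(n\Delta^2)}},$$

where $\sigma/\sqrt n$ is the standard error of the estimated optimal markup. The threshold, including its constant, is sharp for large $n\Delta^2$ and all $\Delta$ below a fixed bound. Below the threshold, and for $K\ge4$, an explicit policy strictly increases expected profit for every configuration of stores. It multiplies regret by at most about $3/K$ when the stores have the same optimal markup. Above the threshold, every policy that never lowers expected profit must reproduce the store-by-store decisions with probability tending to one. The same impossibility holds for assortments. Behind these results is a fact of independent interest: when decisions must lie on a grid, rounding a Gaussian observation is admissible in every dimension, however fine the grid.

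## 1. Introduction

A retailer with little data per store has good reason to look at its other stores. Bekci, Jasin, and Uichanco (2026) formalize this in a multi-store MNL model. They show that moving each store's estimate toward a pooled estimate can lower expected likelihood loss, and they bound the regret of the resulting prices and assortments. Their likelihood guarantee uses a weight that depends on unknown population quantities. Their regret bounds do not say whether the chain earns more than it would have earned without borrowing.

Stein's paradox suggests that a better guarantee should be available. Profit is nearly quadratic around the optimal price, and under quadratic loss a data-driven shrinkage rule beats separate estimation whatever the true parameters are. Retail prices, however, move in steps, and a small improvement in an estimate matters only if it carries the decision from one step to the next. This leads us to ask: *how fine must a price ladder be for a chain to gain from borrowing with no possibility of an expected loss?*

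We call a policy *safe* if its total expected profit is at least that of local pricing for every configuration of stores within the heterogeneity radius. One might expect the ladder to be irrelevant once its step is small compared with the standard error, since rounding then accounts for a vanishing share of regret. This turns out to be false. Whether useful safe policies exist depends jointly on the step and on the heterogeneity radius.

We make four contributions. First, we show that an arbitrarily fine grid removes Stein's paradox from the Gaussian model. Second, in the exact MNL model, we construct a policy that strictly improves on local pricing whenever $h\le(1-\varepsilon)h^\star$. It uses no oracle weight and allows $\Delta$ to stay constant as $n$ grows. Third, we show that when $h\ge(1+\varepsilon)h^\star$, every safe policy nearly coincides with local pricing. This covers all policies, whether or not they are based on shrinkage. Fourth, we extend the impossibility to assortment decisions.

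Section 2 discusses related work. Sections 3 and 4 define the model and the policies. Section 5 states the threshold results, Section 6 treats assortments, and Section 7 concludes. All proofs are in the appendices.

## 2. Literature Review

Our question connects work on information sharing in operations with the classical theory of admissibility.

**Pooling and transfer.** We use the demand model and heterogeneity condition of Bekci et al. (2026). In fixed dimension, their main bound certifies a likelihood improvement when $\Delta$ is at most of order $n^{-1/4}$. Chen, Chen, and Zhang (2026) obtain minimax regret rates for online MNL transfer under sparse differences between markets. Gupta and Kallus (2022) study pooling as the number of optimization problems grows, and give a newsvendor example in which shrinkage toward a fixed anchor cannot help. We keep the number of stores fixed and determine the sign of the profit difference uniformly over configurations.

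**Admissibility of plug-in decisions.** The dominance of shrinkage under quadratic loss is due to Stein (1956) and James and Stein (1961). Shrinkage toward the grand mean is due to Lindley (1962). Hansen (2016) proves local asymptotic dominance in smooth parametric models. Such an analysis cannot detect our threshold, because the steps $h^\star/2$ and $2h^\star$ lead to the same local limit.

For Gaussian optimization problems, Davarnia and Cornuéjols (2017) and Basu, Nguyen, and Sun (2021) show that constraints can restore admissibility. The latter treat linear objectives on compact sets, and quadratic objectives on balls and on boxes of dimension at most four. Threshold rules with finitely many actions go back to Karlin and Rubin (1956). Hammersley (1950) studied rounding when the *mean* is an integer, and Khan (1973) showed that it is then inadmissible under squared error. In our problem the mean is continuous and the *action* is restricted. Gutmann (1982) showed that admissible rules on finite sample spaces remain admissible when combined. That theorem does not settle our question, since local pricing need not be admissible at a single store.

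**Methodological positioning.** We use Stein's (1981) risk identity, the posterior-mean formula in Brown (1971), and Blyth's (1951) comparison with nearly Bayes rules. Dithering and the attenuation factor $e^{-2\pi^2/\tau^2}$ for a grid of step $\tau$ are familiar from quantization theory (Widrow and Kollár 2008). The ingredient that we have not seen elsewhere is a prior that oscillates at the period of the ladder, so that its pull vanishes at every decision boundary.

## 3. Multi-Store MNL Pricing on a Ladder

### 3.1 Store Network and Pricing Decisions

There are $K$ stores and $N$ products. Product $j$ has features $X_j=(Z_j,-p_j)\in\mathbb R^d$, where $p_j$ is its historical price. Write $\beta=(\eta,\alpha)$, with $\alpha$ the price sensitivity, and set

$$g(\beta)=\log\Big(1+\sum_{j=1}^N e^{X_j^\top\beta}\Big),\qquad P_j(\beta)=e^{X_j^\top\beta-g(\beta)},\qquad \Sigma(\beta)=\nabla^2g(\beta).$$

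Store $k$ observes $n$ customers. Each buys product $j$ with probability $P_j(\beta_k)$ and otherwise buys nothing. All customers are independent. Let $c_k\in\mathbb Z^N$ be the vector of sales at store $k$.

Each store then prices a fixed nonempty set $S$ of products with unit costs $\underline p_j$. Optimal unconstrained MNL prices have a common markup (Li and Huh 2011), and we take this markup $a$ as the decision. Profit per customer is

$$\Pi(a;\beta)=a\,q(a;\beta),\qquad q(a;\beta)=\frac{V(\beta)e^{-\alpha a}}{1+V(\beta)e^{-\alpha a}},\qquad V(\beta)=\sum_{j\in S}e^{Z_j^\top\eta-\alpha\underline p_j}.$$

Let $m(\beta)$ be its maximizer. The posted markup must lie on the ladder $\mathcal A_h=h\mathbb Z\cap[0,\bar a]$. We write $h=0$ for continuous prices, with $\mathcal A_0=[0,\bar a]$.

### 3.2 Cross-Store Heterogeneity

A *configuration* is a vector $\boldsymbol\beta=(\beta_1,\dots,\beta_K)$. With $|\cdot|$ the Euclidean norm, define

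$$\mathcal C(\beta_c,\Delta)=\{\boldsymbol\beta:\ |\beta_k-\beta_c|\le\Delta\text{ for all }k\},\qquad R=\sqrt n\,\Delta.$$

Thus $R$ measures heterogeneity on the scale of the local estimation error.

### 3.3 Assumptions

We fix a reference parameter $\bar\beta$ and maintain two assumptions.

**Assumption 1 (Regular model).** The features span $\mathbb R^d$. The parameter region $\Theta$ is compact and convex, and contains $\bar\beta$ in its interior. On $\Theta$ we have $\alpha>0$ and $m(\beta)<\bar a$.

**Assumption 2 (Nondegenerate markup).** $\sigma^2:=\nabla m(\bar\beta)^\top\Sigma(\bar\beta)^{-1}\nabla m(\bar\beta)>0$.

The first assumption makes the model identifiable and keeps the price cap from binding. The second holds whenever the features include an intercept, because $m$ is increasing in $V$.

Our results concern the regime

$$\Delta\le\bar\Delta,\qquad n\Delta^2\ge C_0,\qquad |\beta_c-\bar\beta|\le\bar\Delta. \tag{1}$$

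Here $\bar\Delta>0$ and $C_0$ depend on the model primitives, on $K$, and on an accuracy parameter $\varepsilon$. They do not depend on $n$, $\Delta$, or $h$.

## 4. Local and Shrinkage Policies

A *policy* is any map, possibly randomized, from the data of all stores to markups $(a_1,\dots,a_K)\in\mathcal A_h^K$.

### 4.1 Local Pricing

For any real vector $c\in\mathbb R^N$, define

$$\widehat\beta(c)=\operatorname*{argmin}_{\beta\in\Theta}\Big\{ng(\beta)-\sum_jc_jX_j^\top\beta\Big\},\qquad a(c)=\operatorname*{argmax}_{a\in\mathcal A_h}\Pi(a;\widehat\beta(c)),$$

with ties broken upward. The *local policy* posts $a_k^{\rm loc}=a(c_k)$. For any policy, let

$$\mathrm{Gain}(\boldsymbol\beta)=\sum_k\mathbb E\big[\Pi(a_k;\beta_k)-\Pi(a_k^{\rm loc};\beta_k)\big],$$

$$\mathrm{Regret}(\boldsymbol\beta)=\sum_k\mathbb E\big[\Pi(m(\beta_k);\beta_k)-\Pi(a_k;\beta_k)\big].$$

The policy is *safe* if $\mathrm{Gain}\ge0$ throughout $\mathcal C(\beta_c,\Delta)$. The next lemma shows that the local policy rounds a smooth index.

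**Lemma 1.** *There exist $\bar h>0$ and functions $t_h(\beta)=m(\beta)+O(h^2)$ and $W_h(a,\beta)>0$, jointly smooth in $(h,a,\beta)\in[0,\bar h]\times[0,\bar a]\times\Theta$, such that*

$$\Pi(a+h/2;\beta)-\Pi(a-h/2;\beta)=h\,W_h(a,\beta)\,\big(t_h(\beta)-a\big). \tag{2}$$

*For $h\le\bar h$, the markup $a(c)$ is the point of $\mathcal A_h$ nearest to $t_h(\widehat\beta(c))$.*

We express the index and the step in standard errors:

$$x(c)=\frac{\sqrt n}{\sigma}\,t_h(\widehat\beta(c)),\qquad \tau=\frac{\sqrt n}{\sigma}\,h.$$

### 4.2 Shrinkage Through Adjusted Sales Counts

Let $K\ge4$ and $s\in(0,1/8)$. Choose a product $i$ for which

$$\mu:=\nabla m(\bar\beta)^\top\Sigma(\bar\beta)^{-1}X_i/\sigma\ne0.$$

Such a product exists by Assumptions 1 and 2. Recording one more sale of it, in place of a no-purchase, moves $x(c)$ by about $\mu/\sqrt n$. With $e_i$ the $i$th unit vector, the *shrinkage policy* has three steps.

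1. Draw independent $\xi_k\sim\mathrm{Unif}[0,1)$ and compute $x_k=x(c_k+\xi_ke_i)$.
2. With $\bar x$ the average of the $x_k$, compute
$$\gamma_k(x)=-\frac{(K-3)(x_k-\bar x)}{\big(s+\sum_l(x_l-\bar x)^2\big)^{1+s}}.$$
3. Post the markup $a(c_k+J_ke_i)$, where $J_k=\lfloor\xi_k+\sqrt n\,\gamma_k(x)/\mu\rfloor$.

To first order, this is Lindley's rule applied to the estimated markups. The policy does not use $\Delta$ or $\beta_c$, and it uses $\bar\beta$ only to calibrate $\sigma$ and $\mu$.

When stores are far apart, the desired correction can be smaller than the effect of a single customer. A normal approximation is then too crude to determine whether the correction helps. Adjusting the integer counts lets us compute its effect from ratios of multinomial probabilities.

## 5. A Sharp Threshold for Safe Borrowing

### 5.1 A Gaussian Benchmark

The effect of the ladder is easiest to see in Stein's original model.

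**Theorem 1.** *Let $x\sim\mathcal N(\theta,I_K)$ with $\theta\in\mathbb R^K$. Let the action $a\in(\tau\mathbb Z)^K$ incur loss $|a-\theta|^2$. For every $\tau>0$ and every $K$, coordinatewise rounding of $x$ is the almost everywhere unique Bayes rule for a proper prior. In particular, it is admissible.*

The construction also suggests where the threshold lies. A prior of width $L$ pulls the posterior mean inward by about $1/L$. On a ladder, this pull matters only at the midpoints between rungs. We cancel it there by adding to the prior a ripple of period $\tau$.

Gaussian noise attenuates the ripple by the factor $e^{-2\pi^2/\tau^2}$, and the prior must remain positive. Cancellation is therefore possible once $L$ exceeds roughly $e^{2\pi^2/\tau^2}$. The heterogeneity condition allows widths up to about $R$. Equating the two gives the critical step

$$h^\star=\frac{2\pi\sigma}{\sqrt{n\log(n\Delta^2)}}.$$

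The next two theorems prove that this calculation gives the right answer in the MNL model.

### 5.2 Fine Ladders

**Theorem 2.** *Fix $K\ge4$ and $\varepsilon\in(0,1)$. There exist $s$, $\bar\Delta$, and $C_0$ such that the following holds under (1) whenever $0\le h\le(1-\varepsilon)h^\star$. For every $\boldsymbol\beta\in\mathcal C(\beta_c,\Delta)$:*

*(i) the shrinkage policy has $\mathrm{Gain}(\boldsymbol\beta)>0$;*

*(ii) if $m(\beta_1)=\dots=m(\beta_K)$, its regret is at most $3/K+\varepsilon$ times that of the local policy.*

Part (i) is an exact inequality between expected profits, with no remainder term. Part (ii) shows that the improvement can be a large share of regret. It requires only that the stores agree on the optimal markup, so their coefficient vectors may be many standard errors apart.

### 5.3 Coarse Ladders

**Theorem 3.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. There exist $\bar h$, $\bar\Delta$, and $C_0$ such that the following holds under (1) whenever $(1+\varepsilon)h^\star\le h\le\bar h$. Suppose that a policy is safe, or more generally that*

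$$\mathrm{Gain}\ge-\frac h{\sqrt n}\,R^{-Kd-2}\quad\text{on }\mathcal C(\beta_c,\Delta).$$

*Then, for every $\boldsymbol\beta\in\mathcal C(\beta_c,\Delta/2)$,*

$$\mathbb P\big(a_k\ne a_k^{\rm loc}\text{ for some }k\big)\le R^{-1+\varepsilon},\qquad \mathrm{Gain}(\boldsymbol\beta)\le\frac h{\sqrt n}\,R^{-1+\varepsilon}.$$

The policy in Theorem 3 may know both $\beta_c$ and $\Delta$, and the conclusion includes the case of identical stores. When $h=O(n^{-1/2})$, local regret is of order $1/n$, so a safe policy removes only a fraction $O(R^{-1+\varepsilon})$ of it.

Together, the two theorems describe an abrupt transition as $R\to\infty$. For identical stores, the share of regret that can be removed safely is at least $1-3/K-\varepsilon$ below $h^\star$, and tends to zero above it.

The threshold can also be read as a limit on heterogeneity, since $h=h^\star$ is equivalent to

$$\Delta=\frac1{\sqrt n}\exp\Big(\frac{2\pi^2\sigma^2}{nh^2}\Big).$$

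Halving the step therefore raises the critical value of $R$ to its fourth power. Conversely, on a fixed ladder, collecting more data eventually rules out safe borrowing.

## 6. Implications for Assortment Decisions

Now hold prices fixed and let each store choose an assortment from an arbitrary feasible family. Let $\mathrm{Rev}(S;\beta)$ be the expected MNL revenue. Define the local policy and the gain as before, with $\mathrm{Rev}$ in place of $\Pi$.

If the optimal assortment at $\bar\beta$ is unique, local regret is exponentially small near $\bar\beta$. The case of interest is a tie, where local regret can be of order $n^{-1/2}$.

**Proposition 1.** *Suppose that exactly two feasible assortments $S_0,S_1$ are optimal at $\bar\beta$, and that their revenue difference has nonzero gradient there. Fix $K\ge1$ and $\varepsilon\in(0,1)$. There exist $\bar\Delta$ and $C_0$ such that the following holds under (1). If a policy has $\mathrm{Gain}\ge-n^{-1/2}R^{-Kd-2}$ on $\mathcal C(\beta_c,\Delta)$, then on $\mathcal C(\beta_c,\Delta/2)$ it differs from the local policy with probability at most $R^{-1+\varepsilon}$, and its gain is at most $n^{-1/2}R^{-1+\varepsilon}$.*

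The hypothesis holds, for example, in the unconstrained problem with an intercept when exactly one product's price equals the optimal revenue. In a Gaussian model with two actions, the corresponding admissibility statement is classical and follows from a symmetric prior. Proposition 1 gives a quantitative version for discrete choice data and a curved decision boundary.

## 7. Conclusion

Whether borrowing across stores can be guaranteed to pay depends on the resolution of the decision. Fine price ladders permit a uniform profit improvement. Coarse ladders and assortments permit essentially none. The boundary for ladders is $h^\star$.

These results have limits. We fix $K$, $N$, and $d$, assume equal sample sizes and a common markup, and do not compute $\bar\Delta$ or $C_0$. The loss that Theorem 3 forces on a borrowing policy is small and decreases with $K$. A retailer may reasonably accept it, and our results do not conflict with average gains observed in large chains. The behavior within the window $h=(1+o(1))h^\star$ remains open.

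## Appendix A. Auxiliary Results for the MNL Model

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Constants $C$ may change from line to line. They never depend on $n$, $\Delta$, $h$, or the store parameters. We take $R$ large and $\bar\Delta\le1$, so that $\sqrt n\ge R$ is also large.

**Proof of Lemma 1.** The function

$$D(h,a,\beta)=\int_{-1/2}^{1/2}\partial_a\Pi(a+uh;\beta)\,du$$

is smooth and even in $h$, and the left side of (2) equals $hD$. At $h=0$ we have $D=q\,[1-\alpha a(1-q)]$. The bracket has negative derivative for $a\ge0$, so its only zero is $m(\beta)\in(0,\bar a)$, and this zero is simple.

By compactness and the implicit function theorem, for small $|h|$ the function $D$ has a unique zero $t_h(\beta)$ in $[0,\bar a]$. This zero is simple, smooth, and even in $h$, so $t_h=m+O(h^2)$. The ratio $W_h=D/(t_h-a)$ extends to a smooth positive function. By (2), the higher of two adjacent rungs is better exactly when $t_h$ exceeds their midpoint. ∎

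Fix a closed ball $\mathcal U\subset\operatorname{int}\Theta$ centered at $\bar\beta$. For $\beta\in\mathcal U$ and $c\in\mathbb R^N$, put $P=(P_j(\beta))_{j\le N}$ and

$$z=\frac{c-nP}{\sqrt n},\qquad \theta=\frac{\sqrt n}{\sigma}t_h(\beta),\qquad \Gamma=\operatorname{diag}(P)-PP^\top,\qquad v_j=\frac{\nabla t_h(\beta)^\top\Sigma(\beta)^{-1}X_j}{\sigma}.$$

Also set

$$\zeta=e_i^\top\Gamma^{-1}z,\qquad \varsigma^2=v^\top\Gamma v=\nabla t_h^\top\Sigma^{-1}\nabla t_h/\sigma^2.$$

As $(h,\beta)\to(0,\bar\beta)$, we have $\varsigma\to1$ and $v_i\to\mu$. Shrink $\mathcal U$ and $\bar h$ so that $1/2\le\varsigma^2\le1+\varepsilon$, and take $3\bar\Delta$ smaller than the radius of $\mathcal U$. Let $p$ be the probability mass function of the sales vector, and let $\phi_\Gamma$ be the $\mathcal N(0,\Gamma)$ density.

**Lemma 2.** *The following hold uniformly in $\beta\in\mathcal U$ and $h\le\bar h$.*

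*(a) For all $c$, $\sqrt n\,|\widehat\beta(c)-\beta|+|x(c)-\theta|\le C|z|$. For the observed sales, $\mathbb P(|z|>u)\le Ce^{-u^2/C}$.*

*(b) If $|z|\le\sqrt n/C$, then*

$$x(c)=\theta+v^\top z+O(|z|^2/\sqrt n),\qquad \sqrt n\,\partial x/\partial c_i=v_i+O(|z|/\sqrt n).$$

*(c) If $c$ is an integer vector with $|z|\le n^{1/10}$, and $j$ is an integer with $|j|\langle z\rangle\le\sqrt n/C$, then*

$$p(c)=n^{-N/2}\phi_\Gamma(z)\Big(1+O\Big(\frac{\langle z\rangle^3}{\sqrt n}\Big)\Big),\qquad \frac{p(c-je_i)}{p(c)}=1+\frac{j\zeta}{\sqrt n}+O\Big(\frac{j^2\langle z\rangle^2}{n}\Big).$$

**Proof.** The function $g$ is strongly convex on $\Theta$, so $\widehat\beta$ is Lipschitz in $c/n$. Also $\widehat\beta(nP)=\beta$. Together with Hoeffding's inequality, this gives (a).

In (b) the estimate is interior and equals $(\nabla g)^{-1}(\sum_jc_jX_j/n)$, so Taylor's theorem applies.

The first claim in (c) follows from Stirling's formula. For the second, let $c_0$ and $P_0$ be the no-purchase count and probability. Since $\Gamma^{-1}=\operatorname{diag}(1/P_j)+\mathbf 1\mathbf 1^\top/P_0$,

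$$\log\frac{p(c-e_i)}{p(c)}=\log\frac{c_iP_0}{(c_0+1)P_i}=\frac{\zeta}{\sqrt n}+O\Big(\frac{\langle z\rangle^2}n\Big).$$

Sum this over $|j|$ steps, each of which changes $\zeta$ by $O(n^{-1/2})$. Then exponentiate, using $|j|\le j^2$. ∎

## Appendix B. Proof of Theorem 1

Let $\nu=2\pi/\tau$, and let $\phi$ be the standard normal density. Convolve the standard Cauchy density with the Fejér density $(1-\cos u)/(\pi u^2)$. Rescale the result to width $L\ge\max(1,2/\nu)$, obtaining a probability density $\psi$. Its Fourier transform is supported in $[-1/L,1/L]$. From the Cauchy density it inherits

$$|\psi'|\le\psi/L,\qquad \psi(u-w)\le2(1+w^2)\psi(u).$$

Choose a Schwartz function $H$, independent of $L$, whose Fourier transform $\int H(u)e^{-\mathrm i\xi u}du$ equals

$$\frac{e^{\nu\xi+\nu^2/2}}{\mathrm i(\xi+\nu)}\qquad\text{for }|\xi|\le\nu/2.$$

Put $F=\psi'*H$. The two inequalities above give $|F|\le C_\nu\psi/L$. Take $L>\max(2C_\nu,2\nu)$ and define

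$$\Lambda(\theta)=\psi(\theta)+\operatorname{Re}\big(F(\theta)e^{\mathrm i\nu\theta}\big).$$

Then $\Lambda\ge\psi/2$. Also $\int\Lambda=1$, because the transform of $F$ vanishes at $-\nu$.

Comparing Fourier transforms shows that $\big((Fe^{\mathrm i\nu\,\cdot})*\phi\big)'(x)=e^{\mathrm i\nu x}(\psi*\phi)'(x)$. Hence

$$(\Lambda*\phi)'(x)=(1+\cos\nu x)\,(\psi*\phi)'(x).$$

In one dimension, the posterior mean under $\Lambda$ therefore satisfies

$$\big|\mathbb E[\theta\mid x]-x\big|=\frac{|(\Lambda*\phi)'(x)|}{(\Lambda*\phi)(x)}\le\frac2L(1+\cos\nu x)\le\frac{2\nu}L\operatorname{dist}\big(x,\tau(\mathbb Z+\tfrac12)\big).$$

Since $2\nu/L<1$, the posterior mean lies in the same open rounding cell as $x$ whenever $x$ is not a midpoint. The Bayes action is the grid point nearest to the posterior mean. Thus rounding is the almost everywhere unique Bayes rule for $\Lambda^{\otimes K}$, and its Bayes risk is finite.

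A rule whose risk is nowhere larger is also Bayes. It therefore equals rounding almost everywhere and has the same risk. ∎

## Appendix C. Proof of Theorem 2

### C.1 The Effect of Rounding

Suppose $\tau\le1$. Let $\nu=2\pi/\tau$, and let $\rho$ denote rounding to $\tau\mathbb Z$. When $\tau=0$, take $\rho$ to be the identity and omit all error terms involving $\nu$. Define the normalized loss

$$f(c)=\lambda n\big[\Pi(m(\beta);\beta)-\Pi(a(c);\beta)\big],\qquad \lambda=\frac{2}{\sigma^2\,|\partial_a^2\Pi(m(\bar\beta);\bar\beta)|}.$$

By Lemma 1, $\sqrt n\,(a(c)-m(\beta))/\sigma=\rho(x(c))-\theta+O(n^{-1/2})$. Taylor's theorem and Lemma 2(a) give

$$0\le f(c)\le C\langle z\rangle^2,\qquad f(c)=\chi(\beta)\big(\rho(x(c))-\theta\big)^2+O(\langle z\rangle^3/\sqrt n), \tag{3}$$

where $\chi$ is continuous and $\chi(\bar\beta)=1$.

**Lemma 3.** $\ \big|\mathbb E[f(c)\zeta]\big|\le C\big(n^{-1/2}+\nu^2e^{-\varsigma^2\nu^2/2}\big)$.

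**Proof.** Put $\ell(u)=(\rho(\theta+u)-\theta)^2$. By (3), it suffices to bound $\mathbb E[\ell(x(c)-\theta)\zeta]$. By Lemma 2(a), we may discard $|z|>n^{1/10}$.

Attach the cube $z+[0,n^{-1/2})^N$ to each remaining lattice point. For $w$ in this cube, Lemma 2 gives

$$p(c)=n^{-N/2}\phi_\Gamma(w)\big(1+O(\langle w\rangle^3/\sqrt n)\big),\qquad \zeta=e_i^\top\Gamma^{-1}w+O(n^{-1/2}).$$

On the shell $l-1\le|w|<l$, it also gives $|x(c)-\theta-v^\top w|\le\delta_l:=Cl^2/\sqrt n$. Since $\rho$ is monotone,

$$|\ell(x(c)-\theta)-\ell(v^\top w)|\le Cl\,\big[\rho(\theta+v^\top w+\delta_l)-\rho(\theta+v^\top w-\delta_l)\big].$$

The integral of $\rho(u+\delta_l)-\rho(u-\delta_l)$ over an interval of length $Cl$ telescopes and is at most $Cl\delta_l$. Integrating first in the direction $v$, the total error is at most $\sum_lCl^{N+4}e^{-l^2/C}/\sqrt n$. Regressing $e_i^\top\Gamma^{-1}w$ on $v^\top w$ now yields

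$$\mathbb E[\ell(x(c)-\theta)\zeta]=\frac{v_i}{\varsigma^2}\,\mathbb E[G\,\ell(G)]+O(n^{-1/2}),\qquad G\sim\mathcal N(0,\varsigma^2).$$

Write $\rho(u)=u+\delta(u)$. The function $\delta$ is $\tau$-periodic, bounded by one, and has mean zero. Then

$$\mathbb E[G\,\ell(G)]=2\,\mathbb E[G^2\delta(\theta+G)]+\mathbb E[G\,\delta(\theta+G)^2].$$

Expand $\delta$ and $\delta^2$ in Fourier series. The constant terms contribute nothing, since $\delta$ and $G$ have mean zero. The frequency $j\nu$, with $j\ne0$, contributes at most $Cj^2\nu^2e^{-j^2\varsigma^2\nu^2/2}$. Summing over $j$ proves the lemma. ∎

### C.2 The Risk Comparison

*Step 1: choice of $s$.* For $x\in\mathbb R^K$, write $r=|x-\bar x\mathbf 1|$. Direct differentiation gives

$$\operatorname{div}\gamma=-\frac{K-3}{(s+r^2)^{1+s}}\Big(K-1-\frac{2(1+s)r^2}{s+r^2}\Big). \tag{4}$$

Therefore

$$2\operatorname{div}\gamma+|\gamma|^2\le-\frac{(K-3)\big[(2-s^{-s})(K-3)-4s\big]}{(s+r^2)^{1+s}}<0,$$

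because $s^{-s}<3/2$ and $s<1/8$. For $G\sim\mathcal N(0,I_K)$, Gaussian integration by parts gives

$$\mathcal R(y):=\mathbb E|G+\gamma(y+G)|^2=K+\mathbb E\big[(2\operatorname{div}\gamma+|\gamma|^2)(y+G)\big]<K.$$

Fatou's lemma and $\mathbb E[1/\chi^2_{K-1}]=1/(K-3)$ give $\limsup_{s\downarrow0}\mathcal R(0)\le3$. Fix $s$ with $\mathcal R(0)<3+K\varepsilon$.

*Step 2: reduction to sequences.* Suppose that no $\bar\Delta$ and $C_0$ work for this $s$. Then there is a sequence of instances, all violating the same part of the theorem, along which $\Delta\to0$, $R\to\infty$, and every $\beta_k\to\bar\beta$. The bound on $h$ says that

$$\nu^2\ge\frac{2\log R}{(1-\varepsilon)^2}, \tag{5}$$

so $\tau\to0$ and $h\to0$.

Let $\theta=(\theta_k)_k$ and $r=|\theta-\bar\theta\mathbf 1|$. Then $r\le CR=o(\sqrt n)$. Passing to a subsequence, either $\theta-\bar\theta\mathbf 1\to y$ or $r\to\infty$. Under the hypothesis of part (ii), $r=O(\sqrt n\,h^2)\to0$, so the first case holds with $y=0$.

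*Step 3: nearby markups.* Suppose $\theta-\bar\theta\mathbf 1\to y$. The field $\gamma$ is bounded, continuous, and invariant under translation along $\mathbf 1$. Lemma 2(b) and the central limit theorem give

$$\big(x(c_k)-\theta_k\big)_k\Rightarrow G,\qquad \big(x(c_k+J_ke_i)-\theta_k\big)_k\Rightarrow G+\gamma(y+G).$$

The adjustment moves each $z_k$ by at most $C$, so (3) provides uniform integrability. After multiplication by $\lambda n$, the local and shrinkage regrets converge to $K$ and $\mathcal R(y)$, respectively. By Step 1, neither part of the theorem can fail along this sequence.

*Step 4: the law of the adjusted counts.* Suppose $r\to\infty$. Put $B=r^{1/10}$ and $\bar\gamma=r^{-1-2s}$. Within distance $CB$ of $\theta$, the derivatives of $\gamma$ of order $l\le2$ are $O(\bar\gamma r^{-l})$.

Fix a store $k$ and write $D_k=\partial_k\gamma_k(\theta)=O(\bar\gamma/r)$. Condition on $(c_l,\xi_l)_{l\ne k}$, with $|z_l|\le B$ for all $l\ne k$. Let $\tilde p$ be the conditional mass function of $c_k+J_ke_i$. We compute $\tilde p(c)$ for an integer vector $c$ with $|z|\le B$. All error terms below are uniform in $c$ and in the conditioning.

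On the line through $c$, write $c_k+\xi_ke_i=c+ue_i$. The variable $u$ has subprobability density $p(c+\lfloor u\rfloor e_i)$. The adjusted count equals $c$ exactly when

$$u+\Phi(u)\in[0,1),\qquad \Phi(u):=\frac{\sqrt n}{\mu}\,\gamma_k\big(x(c+ue_i),x_{-k}\big).$$

Since $\gamma$ is bounded, only $|u|\le C\sqrt n$ is relevant. On this range, Lemma 2(b) gives

$$|\Phi|\le C\sqrt n\,\bar\gamma,\qquad \Phi'=D_k+o(\bar\gamma/r).$$

The solutions thus form an interval of length $1-D_k+o(\bar\gamma/r)$. Its left endpoint $-u_0$ satisfies $u_0=\Phi(-u_0)$.

On $[-u_0,1-u_0)$, the integer $j=-\lfloor u\rfloor$ has mean $u_0$ and mean square at most $u_0^2+|u_0|$. Moreover,

$$\frac{u_0^2+|u_0|}n\le C\Big(\bar\gamma^2+\frac{\bar\gamma}{\sqrt n}\Big)=o(\bar\gamma/r).$$

Integrate the ratio in Lemma 2(c) over this unit interval. On the short piece by which the solution interval differs from it, that ratio is $1+o(1)$. Hence

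$$\frac{\tilde p(c)}{p(c)}=1+\frac{u_0\zeta}{\sqrt n}-D_k+o(\bar\gamma/r)\langle z\rangle^2.$$

Next, $x(c-u_0e_i)-\theta_k=v^\top z+o(1)$ by Lemma 2(b). Expanding $\gamma_k$ gives

$$\frac{\mu u_0}{\sqrt n}=\gamma_k(\theta_k,x_{-k})+D_k\,v^\top z+o(\bar\gamma/r).$$

Combining the last two displays,

$$\frac{\tilde p(c)}{p(c)}-1=\frac{\gamma_k(\theta_k,x_{-k})}{\mu}\,\zeta+D_k\Big(\frac{\zeta\,v^\top z}{\mu}-1\Big)+o(\bar\gamma/r)\langle z\rangle^2. \tag{6}$$

*Step 5: distant markups.* Multiply (6) by $f(c)p(c)$, sum over $c$, and average over the other stores. The regions where some standardized count exceeds $B$, before or after adjustment, contribute $O(e^{-B^2/C})=o(\bar\gamma/r)$.

By Lemma 3, (5), and $\varsigma\to1$, the first term of (6) contributes at most

$$C\bar\gamma\big(\Delta/R+R^{-1/(1-\varepsilon)}\big)=o(\bar\gamma/R)=o(\bar\gamma/r)$$

in absolute value. This is where the constant in $h^\star$ is used.

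For the second term, $(v^\top z,\zeta)$ converges to a centered Gaussian pair $(G,G')$ with $\operatorname{Var}G=1$ and $\operatorname{Cov}(G,G')=\mu$. By (3),

$$\mathbb E\big[f(c)(\zeta\,v^\top z/\mu-1)\big]\to\mathbb E\big[G^2(GG'/\mu-1)\big]=2.$$

Thus the expected normalized loss at store $k$ changes by $2D_k+o(\bar\gamma/r)$. Summing over stores and using (4),

$$\lambda n\,\mathrm{Gain}=\big[2(K-3)(K-3-2s)+o(1)\big]\,r^{-2-2s}.$$

This is eventually positive, which contradicts the choice of the sequence. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1 A Prior for Which Local Pricing Is Nearly Bayes

Fix one store and a base point $\beta^\circ$ with $|\beta^\circ-\beta_c|\le\Delta/2$. For $|y|\le R$, define

$$\beta(y)=\beta^\circ+\frac y{\sqrt n},\qquad T(y)=\frac{\sqrt n}{\sigma}t_h(\beta(y)),\qquad W(b,y)=W_h\Big(\frac{\sigma b}{\sqrt n},\beta(y)\Big).$$

Let $\mathcal B\subset\tau(\mathbb Z+\frac12)$ be the set of standardized midpoints between rungs. In units of $h\sigma/\sqrt n$, identity (2) says that moving up across $b\in\mathcal B$ earns $W(b,y)(T(y)-b)$ when the parameter is $\beta(y)$.

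Let $\omega$ be the smallest integer multiple of $2\pi/\tau$ that is at least one, and let $b_0=\tau/2$. Since $h\ge(1+\varepsilon)h^\star$ and $R$ is large,

$$1\le\omega\le\frac{\sqrt{2\log R}}{1+\varepsilon},\qquad \mathcal B\subset b_0+\frac{2\pi}{\omega}\mathbb Z. \tag{7}$$

Finally, set

$$A=Kd+2,\qquad L=R^{1-\varepsilon/4},\qquad \Lambda_0(y)=e^{-\langle y/L\rangle}.$$

**Lemma 4.** *There is a prior density $\Lambda$ on $\{|\vartheta|\le R/2\}$, bounded above and below there by constant multiples of $L^{-d}\Lambda_0$, with the following property. Suppose that the store's parameter is $\beta(\vartheta)$ with $\vartheta\sim\Lambda$, and that its estimate is $\beta(y)$ with $|y|\le R/4$. Then, for every $b\in\mathcal B$,*

$$M(b):=\mathbb E\big[W(b,\vartheta)(T(\vartheta)-b)\mid\text{data}\big]=\Omega(b,y)\,(T(y)-b)+O(R^{-A}),$$

*where $\Omega(b,y)\ge1/C$.*

**Proof.** *Step 1: the posterior operator.* For $u\in[0,1]$, define

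$$Q_u=\int_0^1(1-t)\,w^\top\Sigma(\beta(y+utw))\,w\,dt,\qquad D_u=\int_0^1w^\top\nabla T(y+utw)\,dt.$$

Then $Q_u\asymp|w|^2$ and $D_1=T(y+w)-T(y)$. Because the estimate is interior, the likelihood at $\beta(y+w)$ equals its maximum times $e^{-Q_1}$.

For $\kappa\in\{0,\omega\}$ and a smooth complex function $F$, put

$$I_u=e^{-Q_u+\mathrm i\kappa D_u}\,D_u\,W(T(y),y+uw)\,\frac{\Lambda_0(y+uw)}{\Lambda_0(y)}\,F(y+uw),$$

and define $(\mathcal K_\kappa F)(y)=\int_{|w|\le L}I_1\,dw$.

The integral of $I_0$ over $\mathbb R^d$ is Gaussian. It equals $\Psi_\kappa(y)F(y)$, where

$$\Psi_\kappa(y)=\frac{(2\pi)^{d/2}\,W(T(y),y)}{\sqrt{\det\Sigma}}\;\mathrm i\kappa\varsigma^2e^{-\kappa^2\varsigma^2/2},$$

with $\Sigma$ and $\varsigma$ evaluated at $\beta(y)$. In particular, $\Psi_0=0$.

*Step 2: the operator is close to multiplication.* Let $\|F\|_j$ be the supremum of $L^l|\nabla^lF|$ over the domain of $F$ and over $l\le j$. The domains are centered balls, starting from radius $R$. Each application of $\mathcal K_\kappa$ reduces the radius by $L$.

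Derivatives of order $l\ge1$ of $\Sigma(\beta(\cdot))$, $\nabla T$, and $W(T(\cdot),\cdot)$ are $O(n^{-l/2})=O(L^{-l})$. Those of $\log\Lambda_0$ are also $O(L^{-l})$. For $|w|\le L$, the product rule therefore gives

$$|\partial_u\nabla_y^{\,l}I_u|\le C_l\,(1+\kappa)^{l+1}L^{-l-1}\,\|F\|_{l+1}\,e^{-|w|^2/C}.$$

The integral of $\nabla_y^{\,l}I_0$ over $|w|>L$ is at most $C_l(1+\kappa)^le^{-L^2/C}\|F\|_l$. Integrating in $u$ and $w$, we obtain

$$\|\mathcal K_\kappa F-\Psi_\kappa F\|_j\le C_j\,(1+\kappa)^{j+1}L^{-1}\|F\|_{j+1}. \tag{8}$$

By (7) and $\varsigma^2\le1+\varepsilon$,

$$\|1/\Psi_\omega\|_j\le C_j\,\omega^{2j}R^{1/(1+\varepsilon)}\le C_j\,\omega^{2j}LR^{-\varepsilon/4}. \tag{9}$$

This is where the constant in $h^\star$ is used.

*Step 3: cancellation to high order.* Start from the real function $E_0=\mathcal K_01$. By (8), $\|E_0\|_j\le C_j/L$. Define recursively

$$F_{l+1}=-E_l/\Psi_\omega,\qquad E_{l+1}=E_l+\mathcal K_\omega F_{l+1}=(\mathcal K_\omega-\Psi_\omega)F_{l+1}.$$

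Since $\omega=O(\sqrt{\log R})$, the bounds (8) and (9) imply

$$\|E_{l+1}\|_j\le C_jR^{-\varepsilon/5}\|E_l\|_{j+1}.$$

Stop after $J=\lceil5A/\varepsilon\rceil$ steps, and let $F=F_1+\dots+F_J$. For large $R$, all these functions are defined on $|y|\le R/2$. There,

$$|F|\le CR^{-\varepsilon/4}\le\tfrac12,\qquad E_0+\mathcal K_\omega F=E_J=O(R^{-A}). \tag{10}$$

*Step 4: the prior.* Take

$$\Lambda(\vartheta)\ \propto\ \Lambda_0(\vartheta)\Big[1+\operatorname{Re}\big(F(\vartheta)\,e^{\mathrm i\omega(T(\vartheta)-b_0)}\big)\Big]\mathbf 1\{|\vartheta|\le R/2\}.$$

This density has the required bounds. The posterior density of $w=\vartheta-y$ is proportional to $e^{-Q_1}\Lambda_0(y+w)/\Lambda_0(y)$ times the bracket, on the support of the prior. Its normalizing constant is bounded above and below, and it has Gaussian tails.

The formula defining $M(b)$ also makes sense at $b=T(y)$. By (10), its numerator there is

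$$E_0(y)+\operatorname{Re}\big[e^{\mathrm i\omega(T(y)-b_0)}\mathcal K_\omega F(y)\big]+O(e^{-L^2/C})=\big[1-\cos\omega(T(y)-b_0)\big]E_0(y)+O(R^{-A}).$$

By (7), the last bracket vanishes when $T(y)\in\mathcal B$. Hence, for every $b\in\mathcal B$,

$$|M(T(y))|\le C\omega L^{-1}|T(y)-b|+CR^{-A}.$$

Finally, with expectations taken under the posterior,

$$M(b)-M(T(y))=(T(y)-b)\,\mathbb E\,W(b,\vartheta)+\mathbb E\big[(W(b,\vartheta)-W(T(y),\vartheta))(T(\vartheta)-T(y))\big].$$

The last term is $O(|T(y)-b|/\sqrt n)$, and $W\ge1/C$. Since $\omega/L$ and $n^{-1/2}$ are small, the lemma follows. ∎

### D.2 Proof of Theorem 3

Fix $\boldsymbol\beta^\circ\in\mathcal C(\beta_c,\Delta/2)$. Give the stores independent priors from Lemma 4, based at the points $\beta_k^\circ$. The product prior is supported in $\mathcal C(\beta_c,\Delta)$. Write $\mathbb P_\Lambda$ for the resulting joint law, and set

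$$U_k=\frac{\sqrt n}{h\sigma}\big[\Pi(a_k^{\rm loc};\beta_k)-\Pi(a_k;\beta_k)\big].$$

The hypothesis on the policy gives

$$\sum_k\mathbb E_\Lambda U_k\le CR^{-A}. \tag{11}$$

Let $y_k=\sqrt n\,(\widehat\beta(c_k)-\beta_k^\circ)$, $\mathcal T_k=\{|y_k|\le R/4\}$, and $d_k=\operatorname{dist}(x(c_k),\mathcal B)$.

*Step 1: departures are costly under the prior.* Condition on all the data and on the policy's randomization. By independence, the posterior of $\beta_k$ depends only on $c_k$.

On $\mathcal T_k$, the conditional mean of $U_k$ is a sum of terms $\pm M(b)$ over the midpoints between $a_k$ and $a_k^{\rm loc}$. Since the local policy rounds $x(c_k)$, Lemma 4 bounds each term below by

$$|x(c_k)-b|/C-CR^{-A}.$$

Midpoints are at least $2\pi/\omega$ apart, so at most one term is negative. Thus the conditional mean is at least $-CR^{-A}$. If in addition $a_k\ne a_k^{\rm loc}$ and $d_k\ge1/R$, it is at least $1/(CR)$.

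For arbitrary data, $-U_k$ is at most the advantage of the best rung over the local one. At most $1+C\omega|z_k|$ midpoints separate these rungs, and each contributes at most $C|z_k|$. Hence

$$-U_k\le C\omega\langle z_k\rangle^2. \tag{12}$$

The tails of the prior and Lemma 2(a) give $\mathbb P_\Lambda(\mathcal T_k^c)\le Ce^{-R^{\varepsilon/4}/C}$. By Cauchy–Schwarz, $\mathbb E_\Lambda[U_k;\mathcal T_k^c]\ge-CR^{-A}$.

Let $\mathcal D$ be the event that every $\mathcal T_k$ holds, every $d_k\ge1/R$, and some $a_k\ne a_k^{\rm loc}$. The preceding bounds and (11) yield

$$\mathbb P_\Lambda(\mathcal D)\le CR^{1-A}.$$

*Step 2: change of measure.* On $\mathcal T_k$, the marginal probability of the observed sales is at least $L^{-d}\Lambda_0(y_k)/C$ times the maximized likelihood. Their probability under $\beta_k^\circ$ is at most $e^{-|y_k|^2/C}$ times the maximized likelihood. The second probability is therefore at most $CL^d$ times the first. Multiplying over stores,

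$$\mathbb P_{\boldsymbol\beta^\circ}(\mathcal D)\le CL^{Kd}R^{1-A}\le C/R.$$

*Step 3: near ties.* Under $\boldsymbol\beta^\circ$, all $|z_k|\le\log R$ except with probability $O(1/R)$. On this event every $\mathcal T_k$ holds, and Lemma 2(b) gives

$$x(c_k)=\theta_k+v^\top z_k+O(R^{-1}\log^2R).$$

So $d_k<1/R$ forces $v^\top z_k$ into one of $O(\log^2R)$ fixed intervals of length $O(R^{-1}\log^2R)$. By the Berry–Esseen theorem, each interval has probability $O(R^{-1}\log^2R)$. Combining this with Step 2,

$$\mathbb P_{\boldsymbol\beta^\circ}\big(a_k\ne a_k^{\rm loc}\text{ for some }k\big)\le CR^{-1}\log^4R.$$

Since $U_k=0$ when the decisions agree, (12) and the tail bound for $z_k$ give

$$\mathrm{Gain}(\boldsymbol\beta^\circ)\le C\,\frac h{\sqrt n}\,R^{-1}\log^7R.$$

Both conclusions follow for $C_0$ large enough. ∎

### D.3 Proof of Proposition 1

Replace $t_h$ by $t(\beta)=\mathrm{Rev}(S_1;\beta)-\mathrm{Rev}(S_0;\beta)$, and define $\sigma$ from $\nabla t(\bar\beta)$. Take $W\equiv1$, $\mathcal B=\{0\}$, $b_0=0$, and $\omega=1$. Measure revenue in units of $\sigma/\sqrt n$. Then (7) holds, and the proofs of Lemmas 2 and 4 apply unchanged.

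Shrink $\mathcal U$ so that, throughout $\mathcal U$, every other feasible assortment is worse than both $S_0$ and $S_1$ by a fixed amount. On $\mathcal T_k$, the local policy chooses between $S_0$ and $S_1$ according to the sign of $x(c_k)$.

If the competing policy chooses the other of these two, the bounds in Step 1 of Section D.2 hold as before. If it chooses any third assortment, then $U_k\ge\sqrt n/C$, which is stronger. Inequality (12) holds because revenues are Lipschitz in $\beta$ and the local assortment is optimal at $\widehat\beta(c_k)$. The rest of Section D.2 applies without change. ∎
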